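# Polynomial and Quasi-Polynomial Convergence Bounds for Markov Chain Monte Carlo With Coherent Rise–Decay Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parametric dictionaries of rise–decay atoms have coherence close to one, which puts them outside existing guarantees for sparse Bayesian sampling. We bound the convergence time of elementary Markov chain Monte Carlo samplers for such dictionaries, with known Gaussian noise level and without incoherence or separation assumptions. Under a Poisson prior on the atoms with Student-t amplitudes, an annealed birth–death sampler converges for every input signal in time polynomial in the signal length and the signal-to-noise ratio (SNR). This holds for nondegenerate causal atoms obeying a linear recurrence of fixed order, such as double exponentials with continuous onsets. When every atom also has unknown rise and decay times under a broad prior, we obtain a quasi-polynomial bound for data drawn from the model. For Bernoulli–Gaussian deconvolution with a non-explosive autoregressive filter of fixed order, the collapsed Gibbs sampler mixes in polynomial time from any state, without annealing, when the SNR is at least a fixed power of the problem size. The proofs use a few surplus atoms to separate the past of a signal from its future.**

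***Index Terms*—Parametric dictionaries, Bayesian inference, reversible-jump Markov chain Monte Carlo, sparse deconvolution, mixing time.**

## I. Introduction

Many signals are sums of responses that begin at unknown times, rise and then decay. With $w>0$ the time since onset, two standard shapes are the double exponential and the sigmoid-exponential,

$$g(w)=e^{-w/T_d}-e^{-w/T_r},\qquad g(w)=\frac{e^{-w/T_d}}{\left(1+(T_r/w)^2\right)^2},\tag{1}$$

both extended by zero to $w\le0$. Varying the onset and the time constants produces a parametric dictionary.

Chaspari, Tsiartas, Tsilifis and Narayanan [1] used Markov chain Monte Carlo (MCMC) to infer the parameters of the second shape from electrodermal recordings. They argued that their sampler is uniformly ergodic, but left its convergence rate open. They also suggested a prior on the number of atoms as an extension. We show that the two questions are connected: a variable number of atoms can turn an exponential convergence time into a polynomial one.

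The difficulty is the combination of coherence and low noise. The dictionaries of [1] have coherence about 0.999, so very different sets of atoms can fit a signal equally well. A local sampler must pass between these sets, and a poor intermediate fit has probability exponentially small in the SNR. Some structure must be used, since sparse approximation in general dictionaries is NP-hard [2].

### Related Work

Yang *et al.* [3] proved rapid mixing for Bayesian variable selection under restricted eigenvalue and signal strength conditions. Jiang [4] analyzed Gibbs sampling under a coherence condition. Montanari and Wu [5] require a spectral condition on the design. The samplers of Kumar *et al.* [6], [7] allow any SNR but rely on near-isometric designs. For continuous parameters, results such as [8] give local convergence of optimization near well-separated spikes. None of these covers nearly parallel atoms at arbitrary positions.

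The algorithms we study are classical. They include Gibbs sampling for Bernoulli–Gaussian deconvolution [9], [10] and birth–death samplers [11], [12], which are widely used for free-knot splines [13] and continuous dictionaries [14]. Qin [15] gave general conditions for the geometric ergodicity of trans-dimensional chains. Models with a low-dimensional hidden state can also be treated by forward–backward recursions, exactly so for changepoints [16]. Our bounds concern local samplers that make no use of such a state.

Our proofs build on the canonical paths and complementary configurations of Jerrum and Sinclair [17]. Sweeping a cut through the variables is the cutwidth method of Berger *et al.* [18], which by itself gives a bound exponential in the SNR. We also use weak Poincaré inequalities [19], their combination with annealing [20], annealing through noisier copies of the data [21], and dyadic polynomial approximation as in multipole methods [22].

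### Contributions

The new ingredient is a *wall*: a few extra atoms that cancel the tails of all earlier atoms. A wall joins the beginning of one fit to the end of another without creating any misfit. Its only cost is prior probability, a polynomial factor per atom when its amplitudes are polynomially bounded. Moving a wall across the signal gives three results.

1. For Poisson atoms with Student-t amplitudes, in a nondegenerate causal dictionary of fixed order, an annealed birth–death sampler takes polynomial time on **every** signal (Theorem 5.2).
2. For the same type of prior and the atoms (1), with all three parameters unknown and broadly distributed, it takes quasi-polynomial time on data drawn from the model (Theorem 5.3).
3. For Bernoulli–Gaussian deconvolution with a non-explosive autoregressive filter of fixed order, at polynomially high SNR, the collapsed Gibbs sampler mixes in polynomial time on every signal and from every state (Theorem 5.4).

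We know of no earlier bound for these samplers that is polynomial in both length and SNR without incoherence or conditions on the true signal. For the second model, we know of no earlier subexponential guarantee for any sampler. The number of atoms may be proportional to the signal length in all three results.

Sections II and III describe the models and samplers, and Section IV introduces walls. Section V states the convergence results, which are discussed in Sections VI and VII. Proofs are in the appendices.

### Notation

Vectors and matrices are bold, and $x_u$ is the $u$th sample of $\mathbf x\in\Re^P$. We write $\pi(f)=\int f\,d\pi$. The letter $C$ denotes constants that depend only on the parameters $\nu$ and $p$ introduced below and may change between occurrences. Distances between distributions are in total variation.

## II. Problem Formulation

### A. Atoms With Continuous Parameters

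The parameter space is a disjoint union of Borel *cells* $\Theta_1,\dots,\Theta_P$. An atom $\boldsymbol\phi(\theta)$ satisfies $|\phi_u(\theta)|\le1$ and is *causal*: if $\theta\in\Theta_t$, then $\phi_u(\theta)=0$ for $u<t$. For (1), we take $\phi_u=g(u-t_0)$, and cell $t$ contains the onsets $t_0\in[t-1,t)$.

A *configuration* $Y$ is a finite collection of pairs $(\theta_l,s_l)$, $l=1,\dots,L$. Its signal and size are

$$\mathbf y(Y)=\sum_l s_l\boldsymbol\phi(\theta_l),\qquad |Y|=\sum_l(1+|s_l|).$$

The prior $\Pi$ is the Poisson process with intensity $\lambda\otimes h$. Here $\lambda$ is a measure with $\lambda(\Theta_t)\le1$ and total mass $\Lambda$, and $h$ is the standard Student-t density with $\nu>0$ degrees of freedom. Thus each amplitude is Gaussian with its own Gamma-distributed precision. With $\mu=\min(\nu,1)/2$, subadditivity of $z\mapsto z^\mu$ and Markov's inequality give

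$$\Pi(|Y|>R)\le CPR^{-\mu}.\tag{2}$$

For the atoms of a single cell, the factor $P$ is absent.

The data are $\mathbf y(Y)$ plus white Gaussian noise of known variance $\sigma^2$. The posterior is

$$\pi(dY)=\frac{\ell(Y)\,\Pi(dY)}{\Pi(\ell)},\qquad \ell=\prod_{u=1}^P\ell_u,\quad \ell_u=e^{-(x_u-y_u)^2/2\sigma^2}.\tag{3}$$

### B. Atoms on the Sampling Grid

Let $\mathbf N$ be the $P\times P$ one-sample delay matrix. Let $\mathbf A=\prod_{i=1}^p(\mathbf I-a_i\mathbf N)$ be real, with all $|a_i|\le1$. The dictionary $\mathbf D=\mathbf A^{-1}$ consists of the shifts of one impulse response whose first sample is 1. Double exponentials correspond to $p=2$.

In the Bernoulli–Gaussian model, each atom is selected independently with probability $q$ and given a $\mathrm{Normal}(0,\tau^2)$ amplitude. The noise is as above. Integrating out the amplitudes gives a posterior on supports $S\subseteq\{1,\dots,P\}$.

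### C. Objective

We want a sample within distance $1/\Gamma$ of the posterior, where $\Gamma$ also bounds the length and the scale parameters of the problem. Higher accuracy is obtained by increasing $\Gamma$.

## III. Inference With MCMC Sampling

### A. Birth, Death and Amplitude Moves

The kernel $\mathcal K$ for (3) stays put with probability $1/2$. Otherwise it attempts one of three equally likely moves, where $\ell'$ is the likelihood of the proposal.

- **Birth.** Add an atom drawn from $(\lambda/\Lambda)\otimes h$. Accept with probability $\min\{1,\Lambda\ell'/((L+1)\ell)\}$.
- **Death.** Remove a uniformly chosen atom. Accept with probability $\min\{1,L\ell'/(\Lambda\ell)\}$.
- **Amplitude.** Replace a uniformly chosen amplitude $s$ by $s'\sim\mathrm{Normal}(s,\varsigma^2)$. Accept with probability $\min\{1,h(s')\ell'/(h(s)\ell)\}$.

The last two moves do nothing if $L=0$. A step costs $O(P)$ operations and at most one draw of an atom.

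The kernel is reversible and positive semidefinite, with Dirichlet form

$$\mathcal E(f)=\tfrac12\iint(f(Y)-f(Y'))^2\,\pi(dY)\,\mathcal K(Y,dY').$$

Any other $\pi$-reversible move, such as a tailored parameter proposal, may be added as a fourth option. This changes only the constants below.

### B. Annealing

**Algorithm 1: Annealed birth–death sampling**

**Require:** equally spaced variances $v_1>\dots>v_J=\sigma^2$, signals $\mathbf x_1,\dots,\mathbf x_J=\mathbf x$, and a run length $T$.

1. Draw $Y\sim\Pi$.
2. For $j=1,\dots,J$, apply $T$ steps of $\mathcal K$ with data $\mathbf x_j$ and noise variance $v_j$.
3. Return $Y$.

The *plain* version uses $\mathbf x_j=\mathbf x$. The *noisy* version uses $\mathbf x_j=\mathbf x+\mathbf B(v_j-\sigma^2)$, where $\mathbf B$ is an independent standard Brownian motion in $\Re^P$.

### C. Sampling Supports on the Grid

For the model of Section II-B, the collapsed Gibbs sampler picks a uniform index and redraws its membership in $S$ from the conditional posterior.

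## IV. Conditions on the Parametric Dictionary Function

*Definition 4.1 (Walls):* Let $\kappa\ge1$. A dictionary has *$(r,\kappa,\varepsilon)$-walls* if for every $t$ there are at most $r$ sets $W_{t,i}\subseteq\bigcup_{u\ge t}\Theta_u$, each with $\lambda(W_{t,i})\ge1/\kappa$, such that the following holds. For all choices $\omega_i\in W_{t,i}$ and every $\theta$ in a cell at most $t$, there are coefficients $|b_i|\le\kappa$ with

$$\Big|\phi_u(\theta)-\sum_i b_i\phi_u(\omega_i)\Big|\le\varepsilon,\qquad t\le u\le P.$$

We always choose the coefficient vector of least Euclidean norm, which is a measurable choice.

*Definition 4.2 (Fixed Order):* A dictionary has *order $p$ with bound $\Gamma$* if its atoms extend to the samples $u\le P+p$, remain bounded by 1, and satisfy two conditions.

1. There are $c_0,\dots,c_{p-1}$ with $\sum|c_i|\le\Gamma$ such that $\phi_{u+p}(\theta)=\sum_{i<p}c_i\phi_{u+i}(\theta)$ whenever $\theta\in\Theta_t$ and $t\le u\le P$.
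2. Each $\Theta_t$ contains sets $W_{t,1},\dots,W_{t,p}$ of $\lambda$-mass at least $1/\Gamma$ such that, for all $\omega_i\in W_{t,i}$, the matrix $(\phi_{t+j-1}(\omega_i))_{j,i\le p}$ has an inverse of $\ell_\infty$ operator norm at most $\Gamma$.

Such a dictionary has $(p,\Gamma,0)$-walls: match $p$ consecutive samples and apply the recurrence.

For example, take $g(w)=e^{-\beta w}-e^{-\alpha w}$ with fixed $0\le\beta<\alpha\le1$ and onsets of uniform intensity $\lambda_0\le1$. Let $W_{t,1}$ and $W_{t,2}$ be the first and last thirds of the cell. Up to signs, the matrix in condition 2 factors into a Vandermonde matrix in $e^{-\beta},e^{-\alpha}$ and the matrix with columns $(e^{-\beta d_i},e^{-\alpha d_i})^T$, where $d_i\in(0,1]$ and $|d_1-d_2|\ge1/3$. Each determinant has magnitude at least a constant times $\alpha-\beta$. The dictionary therefore has order 2 with bound $C/(\lambda_0(\alpha-\beta)^2)$.

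Likewise, the truncated powers $((u-t_0)_+/(P+p))^{p-1}$ have order $p$ with bound $(2P)^C/\lambda_0$. Here one uses $p$ separated subintervals of the cell, and the binomial theorem factors the matrix through two Vandermonde matrices. These atoms generate free-knot splines, and step functions when $p=1$.

Unknown time constants destroy the common recurrence, but approximate walls remain.

*Lemma 4.1 (Walls for Unknown Shapes):* Take either family (1), with $\theta=(t_0,T_r,T_d)\in[0,P)\times(0,\infty)^2$. Suppose that $\lambda$ dominates $1/R$ times Lebesgue measure on $[0,P)\times[1,2P]^2$, where $R\ge\max(P,16)$. Then the dictionary has $(r,\kappa,R^{-7})$-walls with $r\le C\log^2R$ and $\log\kappa\le C\log^3R$.

## V. MCMC Convergence

Theorem 5.1 turns walls into a convergence bound whose remainder is the posterior probability of a very large configuration. Lemma 5.1 controls that probability for arbitrary data in dictionaries of fixed order. Theorems 5.2 and 5.3 then treat Algorithm 1, and Theorem 5.4 treats the grid model.

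*Theorem 5.1 (Weak Poincaré Inequality):* In the model of Section II-A, let $\mathbf x$ be arbitrary and let $R\ge\max\{16,P,1/\sigma,\|\mathbf x\|_\infty,\varsigma,1/\varsigma\}$. Suppose that the dictionary has $(r,\kappa,R^{-7})$-walls. Put $K=(r\kappa R)^{Cr}$ and $\delta=\pi(|Y|>R)$. Then every measurable $f$ with values in $[0,D]$ satisfies

$$\operatorname{Var}_\pi f\le K\,\mathcal E(f)+\delta D^2,\tag{4}$$

$$\|\mathcal K^Tf-\pi(f)\|_{L^1(\pi)}\le D\sqrt{K/T+\delta}.\tag{5}$$

*Lemma 5.1 (Posterior Size):* Suppose that the dictionary has order $p$ with bound $\Gamma\ge\max\{2,P,\sigma,1/\sigma,\|\mathbf x\|_\infty\}$. Then $\pi(|Y|>R)\le\Gamma^CR^{-\mu}$ for all $R>0$.

*Theorem 5.2 (Polynomial Time for Every Signal):* In the model of Section II-A, suppose that the dictionary has order $p$ with bound $\Gamma\ge\max\{2,P,\sigma,1/\sigma,\varsigma,1/\varsigma\}$. There are $v_1,J,T\le\Gamma^C$ such that, for every $\mathbf x$ with $\|\mathbf x\|_\infty\le\Gamma$, the output of the plain version of Algorithm 1 is within $1/\Gamma$ of the posterior. Without annealing, $\Gamma^C$ steps of $\mathcal K$ achieve the same accuracy from any initial law bounded by $\Gamma\pi$.

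*Theorem 5.3 (Quasi-Polynomial Time for Unknown Shapes):* In the model of Section II-A, take either family (1) with $\theta=(t_0,T_r,T_d)$. Let $\Gamma\ge\max\{2,P,\sigma,1/\sigma,\varsigma,1/\varsigma\}$, and suppose that $\lambda$ dominates $1/\Gamma$ times Lebesgue measure on $[0,P)\times[1,2P]^2$. There are $v_1,J\le\Gamma^C$ and $T\le\exp(C\log^5\Gamma)$ such that the output of the noisy version of Algorithm 1 is within $1/\Gamma$ of the posterior, on average over $\mathbf x$ drawn from the model.

*Theorem 5.4 (Gibbs Sampling From Any State):* In the model of Section II-B, assume $\tau\ge2^{p+1}\sigma$. For arbitrary $\mathbf x$, let

$$\Gamma\ge\max\Big\{2,P,\frac1q,\frac1{1-q},\frac\tau\sigma,\frac{\|\mathbf x\|_2}\sigma\Big\},\qquad k=\left\lceil\frac{\log\Gamma}{\log(\tau/(2^p\sigma))}\right\rceil.$$

From any initial support, the collapsed Gibbs sampler is within $1/\Gamma$ of the posterior after $\Gamma^{Ck}$ steps. This is polynomial in $\Gamma$ if $\tau/\sigma\ge2^p\Gamma^c$ for a fixed $c>0$, and is always at most $\exp(C\log^2\Gamma)$.

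The polynomial dependence on $1/\sigma$ can fail if the number of atoms is fixed.

*Proposition 5.1 (Fixed Number of Atoms):* Take $P=4$ and exactly two independent step atoms, with uniform onsets and Gaussian or Student-t amplitudes. There are a signal and an initial law bounded by a constant times the posterior with the following property. Every posterior-preserving chain that changes at most one onset per step needs $e^{\Omega(1/\sigma^2)}$ steps, as $\sigma\to0$, to come within a small fixed distance of the posterior.

## VI. Discussion

For arbitrary data, the hypotheses above concern only the prior, the atom shape and the scales of the problem. Atoms may overlap for the whole recording, and the posterior may have many modes. In Theorems 5.2 and 5.4 the data need not resemble a sparse signal. This matters for real recordings, which no chosen shape matches exactly.

Our models differ from that of [1]. The number of atoms is random, the hyperparameters are fixed, and the continuous model has Student-t amplitudes, whose tails make large wall coefficients affordable. We therefore give no rate for the particular sampler of [1], and we do not use its ergodicity argument.

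The exponents are not optimized and do not suggest practical run lengths. We have not proved a polynomial bound for unknown shapes, nor removed annealing from a cold start in the continuous model.

## VII. Conclusion

For causal atoms, convergence can be controlled by the cost of canceling the past, even when coherence is close to one. Under the priors and conditions stated above, a fixed-order dictionary needs a bounded number of extra atoms for this, and a rise–decay dictionary with unknown shapes needs polylogarithmically many. The resulting sampling times are polynomial and quasi-polynomial, respectively.

## Appendix A: MCMC Convergence Proofs

We use two consequences of the Mecke formula for Poisson processes [23]. With $\rho=\lambda\otimes h$ and $F\ge0$,

$$\iint F(Y+e_1+\dots+e_m)\,\rho^{\otimes m}(de)\,\Pi(dY)=\Pi\big(L(L-1)\cdots(L-m+1)F\big),\tag{6}$$

$$\int\sum_{l\le L}\int F(Y\text{ with }s_l\text{ replaced by }s)\,h(s)\,ds\,\Pi(dY)=\Pi(LF).\tag{7}$$

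*Proof of Theorem 5.1:* Put $M=10r\kappa R$ and $\eta=M^{-6}$. We join two independent posterior samples by a random path of small moves, and show that the law at each position is at most $M^{Cr}\pi$.

**Step 1: Small moves.** Call two configurations of size at most $M$ *adjacent* if one amplitude differs by at most $\eta$, or if they differ by the presence of one atom with $|s|\le\eta$. Let $(Z,Z')$ be a random adjacent pair defined on an event $G$. Suppose that both laws, restricted to $G$, are at most $B\pi$. We claim that

$$\mathbb E\big[(f(Z)-f(Z'))^2;G\big]\le BM^C\mathcal E(f).\tag{8}$$

On these configurations, changing an amplitude by at most $2\eta$ changes $\log\ell$ by at most 1 and $\log h$ by at most $C$. So if the pair differs by an atom, $\mathcal K$ moves from the larger configuration to the smaller with probability at least $M^{-C}$. This gives (8) for such pairs.

If the pair differs in one amplitude, let $Z^\circ$ have that amplitude uniformly distributed within $\eta$ of its value in $Z$. Given $(Z,Z')$, the law of $Z^\circ$ is bounded by both $M^C\mathcal K(Z,\cdot)$ and $M^C\mathcal K(Z',\cdot)$. Comparing $f(Z)$ and $f(Z')$ with $f(Z^\circ)$ completes the proof of (8).

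**Step 2: Splicing two configurations.** Let $G$ be the event $|X|,|X'|\le R$, and write $\mathbf y,\mathbf y'$ for the signals of $X,X'$. Sort the $n$ atoms of $X+X'$ by cell, and within a cell by amplitude. On $G$ we have $n\le2R$.

Let $H_j$ consist of the atoms of $X'$ among the first $j$ and the atoms of $X$ among the rest. Let $\bar H_j$ consist of all remaining atoms. Thus $H_0=X$, and $H_j=X'$ for $j\ge n$. Under $\Pi\otimes\Pi$, the atoms of $X+X'$ are assigned to $X$ or $X'$ by independent fair coins. Hence $(H_j,\bar H_j)$ has law $\Pi\otimes\Pi$ for each fixed $j$.

Define a staircase of pairs $(j,t)$ from $(0,1)$ to $(n,P+1)$: increase $j$ if atom $j+1$ lies in cell $t$, and otherwise increase $t$. At every pair, the first $j$ atoms lie in cells at most $t$ and the others in cells at least $t$. By causality,

$$\mathbf d_j:=\mathbf y(H_j)-\mathbf y=\sum_{l\le j}\pm s_l\boldsymbol\phi(\theta_l)$$

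agrees with $\mathbf y'-\mathbf y$ on the samples $u<t$.

For each $t\le P$, draw the parameters of *wall $t$* independently from $\lambda$ conditioned on the sets $W_{t,i}$. Draw an independent *partner wall $t$* in the same way. Both are empty for $t=P+1$. By Definition 4.1 and linearity, either wall reproduces $\mathbf d_j$ on $u\ge t$, with error at most $2R^{-6}$ and amplitudes at most $2R\kappa$. Both vanish on $u<t$.

The *milestone* at $(j,t)$ is $H_j$ together with wall $t$, with amplitudes that subtract this tail. Its *partner* is $\bar H_j$ together with partner wall $t$, with amplitudes that add it. Up to the stated error, the milestone has signal $y'_u$ for $u<t$ and $y_u$ for $u\ge t$. The partner has the opposite splice.

**Step 3: The path.** We pass between consecutive milestones by changing the amplitudes of at most $2r+1$ *active* atoms linearly, treating an absent atom as having amplitude zero. When $j$ increases, these are atom $j+1$ and wall $t$. When $t$ increases, they are walls $t$ and $t+1$. We make this motion discrete as follows.

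- Every wall atom, including those of partners, has an independent offset added to its amplitude, uniform on $[-\eta,\eta]$. Atom $j+1$ carries such an offset while it is active, put on or taken off by one extra move.
- Absent active atoms are first inserted one at a time, with amplitudes equal to their offsets. Departing atoms are deleted at the end, when their amplitudes again equal their offsets. Wall 1 starts at amplitude zero and is inserted at the beginning.
- In between, the linear change is made in $\lceil2M/\eta\rceil$ equal rounds, one atom at a time.

On $G$ this is a path from $X$ to $X'$ through adjacent configurations, of length at most $M^C$. Pad it to a fixed length by repeating $X'$.

Each $Z$ on the path receives a partner $\bar Z$. When $t$ is increasing, $\bar Z$ is $H_j$'s complement $\bar H_j$ with its two partner walls, interpolated to the current round. When $j$ is increasing, choose $i\in\{j,j+1\}$ so that $H_i$ contains atom $j+1$ exactly when $Z$ does, and take the partner at $(i,t)$, with its offsets.

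In either case there are $\chi_u\in[0,1]$ such that the signals of $Z$ and $\bar Z$ are within $R^{-5}$ of

$$\chi_uy'_u+(1-\chi_u)y_u\qquad\text{and}\qquad\chi_uy_u+(1-\chi_u)y'_u.$$

These errors change each log-likelihood by at most $3/R$. Convexity of the square therefore gives

$$\ell(X)\ell(X')\le2\,\ell(Z)\ell(\bar Z).\tag{9}$$

**Step 4: The law under the prior.** Fix a position on the path and let $(X,X')\sim\Pi\otimes\Pi$. The pair $(Z,\bar Z)$ arises from some $(H_i,\bar H_i)$ by adding at most $4r$ wall atoms and altering at most one amplitude. The index $i$, the wall atoms present and the identity of the altered atom are determined by $(X,X')$.

Given $(X,X')$, the wall parameters are independent, with densities at most $\kappa$ relative to $\lambda$. Given these as well, the wall amplitudes and the altered amplitude are independent. Their densities are at most $1/(2\eta)$ and are supported in $[-M,M]$, so they are at most $M^Ch$.

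Up to a factor $M^{Cr}$, the conditional law of $(Z,\bar Z)$ is therefore dominated by adding atoms according to $\rho$ and redrawing the altered amplitude from $h$. Sum this bound over $i\le2R$, over the numbers of added atoms, and over the choice of altered atom. Apply (6) and (7), noting that both resulting configurations have at most $M$ atoms. For every $F\ge0$ we obtain

$$\mathbb E_{\Pi\otimes\Pi}[F(Z,\bar Z);G]\le M^{Cr}(\Pi\otimes\Pi)(F).\tag{10}$$

**Step 5: The law under the posterior.** For $\psi\ge0$, (9) and (10) yield

$$\mathbb E_{\pi\otimes\pi}[\psi(Z);G]\le\frac{2\,\mathbb E_{\Pi\otimes\Pi}[\psi(Z)\ell(Z)\ell(\bar Z);G]}{\Pi(\ell)^2}\le M^{Cr}\pi(\psi).$$

Now apply Cauchy–Schwarz along the path and (8) to each move. This gives $\mathbb E_{\pi\otimes\pi}[(f(X)-f(X'))^2;G]\le M^{Cr}\mathcal E(f)$. Since $G^c$ has probability at most $2\delta$, (4) follows.

Finally, put $f_i=\mathcal K^if$, which takes values in $[0,D]$. Positive semidefiniteness gives $\operatorname{Var}f_{i+1}\le\operatorname{Var}f_i-\mathcal E(f_i)$. Hence $\mathcal E(f_i)\le D^2/T$ for some $i<T$. Applying (4) to this $f_i$ bounds $\operatorname{Var}f_T$ and proves (5). ∎

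*Proof of Lemma 5.1:* Let $m_t$ be the size of the part of $Y$ in cell $t$. Let $\mathbf z_t\in\Re^p$ list the samples $t,\dots,t+p-1$ of the signal generated by the cells up to $t$, with $\mathbf z_0=\mathbf 0$. By the recurrence, $\mathbf z_t$ is $\mathbf F\mathbf z_{t-1}$ plus the contribution of cell $t$, where $\|\mathbf F\|_{\infty\to\infty}\le\Gamma$.

Let $B$ be a large power of $\Gamma$, chosen below. Call $t$ *calm* if $\|\mathbf z_t\|_\infty\le B$, and declare $P+1$ calm. If $|Y|>R$, then $m_k>R/P$ for some $k$. It therefore suffices to bound the probability of each event

$$E=\{m_k>R/P,\text{ and }t_1,t_2\text{ are consecutive calm times}\},\qquad t_1<k\le t_2.$$

Put $n=t_2-t_1$, and call the cells in $(t_1,\min(t_2,P)]$ *inner*.

We first show that a long non-calm interval is costly. If the block $[t,t+p)$ lies in $(t_1,t_2)$, then

$$B<\|\mathbf z_t\|_\infty\le\max_{t\le u<t+p}|y_u|+\sum_{t<u<t+p}m_u.$$

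So some $u$ in the block has $m_u>B/(2p)$ or $|y_u|>B/2$. In the second case $\ell_u\le B^{-\mu}$. Fix $N\ge n/p-2$ disjoint blocks of this kind that avoid $k$. Then

$$\mathbf 1_E\prod_{t_1<u<t_2}\ell_u\le\Psi:=\mathbf 1\{m_k>R/P\}\prod_{\text{blocks}}\Big(B^{-\mu}+\sum_{u\in\text{block}}\mathbf 1\{m_u>B/(2p)\}\Big).$$

The variable $\Psi$ depends only on the inner cells. By independence and the single-cell form of (2),

$$\Pi(\Psi)\le C(R/P)^{-\mu}(CB^{-\mu})^N.$$

Next we repair the interval. Given $Y\in E$, form $Y^+$ by replacing the contents of each inner cell $t$ with $p$ atoms, whose parameters are drawn from $\lambda$ conditioned on the $W_{t,i}$. Choose their amplitudes so that the new $\mathbf z_t$ is $(x_t,0,\dots,0)$ for $t_1<t<t_2$, and equals the old $\mathbf z_{t_2}$ at $t_2$ if $t_2\le P$. These amplitudes are at most $2\Gamma^2B$ in the first and last inner cells, and at most $2\Gamma^3$ in the others. The new signal equals $\mathbf x$ on $(t_1,t_2)$ and is unchanged elsewhere.

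Add independent offsets to the new amplitudes, uniform on $[-1/(p\Gamma^3),1/(p\Gamma^3)]$. They change the signal by a centered vector of norm at most $\sigma$. Jensen's inequality gives

$$\mathbb E[\ell(Y^+)\mid Y]\ge e^{-1/2}\prod_{u\notin(t_1,t_2)}\ell_u(Y).$$

Because $\lambda(\Theta_t)\le1$, the prior law of a cell dominates $1/(e\,p!)$ times the image of $\rho^{\otimes p}$ on that cell. The conditional law of the new inner cells is thus at most $B^C\Gamma^{Cn}$ times their prior law, with $C$ independent of $B$. Inner and outer cells are independent under $\Pi$, so

$$\Pi(\mathbf 1_E\ell)\le2B^C\Gamma^{Cn}\,\Pi(\Psi)\,\Pi(\ell).$$

Choose $B$ so large a power of $\Gamma$ that $\Gamma^C(CB^{-\mu})^{1/p}\le1$. Then $\pi(E)\le\Gamma^CR^{-\mu}$ uniformly in $n$. Summing over $k,t_1,t_2$ proves the lemma. ∎

*Proof of Theorems 5.2 and 5.3:* Replacing $\Gamma$ by a fixed power, we may assume that it exceeds any given constant. Let $\pi_0=\Pi$, and let $\pi_j$ be the posterior at stage $j$. We choose $R_0$, $v_1$, $J$ and $R$, in this order, as sufficiently large powers of $\Gamma$.

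Choose $R_0\ge\Gamma$ with $\Pi(|Y|>R_0)\le\Gamma^{-3}$. We work on the event that, for all $j$,

$$\|\mathbf x_j\|_\infty\le R_1:=R_0+\Gamma\sqrt{v_1},\qquad\|\mathbf x_j-\mathbf x_{j-1}\|_\infty\le\Gamma\sqrt{v_1/J}\quad(j\ge2).\tag{11}$$

In Theorem 5.2 this always holds. In Theorem 5.3 it fails with probability $O(\Gamma^{-3})$, by Gaussian tail bounds. In that case $\mathbf x_j$ follows the model with variance $v_j$, so

$$\mathbb E\,\pi_j=\Pi.\tag{12}$$

We next find sets $G_j$ such that $\pi_j(G_j)\ge1/2$ and $\log(d\pi_j/d\pi_{j-1})$ varies by at most $1/3$ on $G_j$. Up to a constant, the log-likelihood at stage $j$ is $\langle\mathbf x_j,\mathbf y\rangle/v_j-\|\mathbf y\|_2^2/(2v_j)$.

For $j=1$, take $G_1=\{|Y|\le R_0\}$. The variation is at most $2P(R_1R_0+R_0^2)/v_1\le1/3$. In Theorem 5.2 the likelihood is at most 1 everywhere and at least $0.9$ on $G_1$, so $\pi_1(G_1)\ge1/2$. In Theorem 5.3 this inequality fails with probability at most $2\Gamma^{-3}$, by (12), and we exclude that event too.

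For $j\ge2$, take $G_j=\{\|\mathbf y\|_2\le4\Gamma R_1\}$. Outside this set, $\|\mathbf x_i-\mathbf y\|_2^2-\|\mathbf x_i\|_2^2\ge\|\mathbf y\|_2^2/2$ at every stage $i\ge1$. The empty configuration has prior probability at least $e^{-P}$. Comparing with it gives

$$\pi_i(G_j^c)\le\exp(P-4\Gamma^2R_1^2/v_1)\le e^{-\Gamma}.$$

By (11), the variation on $G_j$ is at most $\Gamma^C/\sqrt J$, with $C$ independent of $J$. This is at most $1/3$ for large $J$.

On $G_j$, the density $d\pi_{j-1}/d\pi_j$ has infimum at most 2, and hence supremum less than 3. Apply (5) to this density restricted to $G_j$. Stage $j$, if started from $\pi_{j-1}$, then ends within

$$\pi_{j-1}(G_j^c)+3\sqrt{K/T+\delta_j},\qquad\delta_j=\pi_j(|Y|>R),$$

of $\pi_j$. Markov kernels do not increase total variation, so the final error is at most

$$\Gamma^{-3}+Je^{-\Gamma}+3J\sqrt{K/T}+3\sum_j\sqrt{\delta_j}.$$

In Theorem 5.2, Lemma 5.1 with $\Gamma$ replaced by $\max(\Gamma,v_1)$ gives $\delta_j\le\Gamma^CR^{-\mu}$. In Theorem 5.3, (2) and (12) give the same bound for $\mathbb E\delta_j$. Choose $R$ so that the last sum, or its expectation, is at most $\Gamma^{-3}$, and take $T=\lceil KJ^2\Gamma^6\rceil$. The total error is $O(\Gamma^{-3})\le1/\Gamma$.

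For fixed order, the $(p,\Gamma,0)$-walls give $K\le\Gamma^C$. For unknown shapes, Lemma 4.1 gives $K\le\exp(C\log^5\Gamma)$. The last assertion of Theorem 5.2 follows from Lemma 5.1 and (5) with $D=\Gamma$. ∎

*Proof of Theorem 5.4:* Let $\mathbf I_S$ be the coordinate projection onto $S$, and put $\mathbf M_S=\sigma^2\mathbf A\mathbf A^T+\tau^2\mathbf I_S$. Since $\det\mathbf A=1$, the posterior $\pi(S)$ is proportional to

$$w(S)=\Big(\frac q{1-q}\Big)^{\#S}(\det\mathbf M_S)^{-1/2}e^{-U(S)/2},$$

$$U(S)=\min_{\operatorname{supp}(\mathbf{Ay})\subseteq S}\ \frac{\|\mathbf x-\mathbf y\|_2^2}{\sigma^2}+\frac{\|\mathbf{Ay}\|_2^2}{\tau^2}.$$

The absolute row and column sums of $\mathbf A$ are at most $2^p$, and $\|\mathbf A^{-1}\|_2\le P^p$. So the eigenvalues of $\mathbf M_S$ lie in $[\sigma^2P^{-2p},2\tau^2]$. Adding an index changes $\mathbf M_S$ by rank one and does not increase $U$. Hence

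$$w(S\cup\{u\})\ge\Gamma^{-C}w(S).\tag{13}$$

Fix $S,S'$ and $1\le t\le P+1$. Put $m=(k+1)p$, and let the wall $W$ consist of the indices within distance $m$ of $t$. Define

$$V_t=S'_{<t}\cup W\cup S_{\ge t},\qquad\bar V_t=S_{<t}\cup W\cup S'_{\ge t}.$$

We claim that

$$w(S)w(S')\le\Gamma^{Ck}w(V_t)w(\bar V_t).\tag{14}$$

By (13), we may first add $W$ to both $S$ and $S'$. Let $\mathbf y,\mathbf y'$ be the resulting minimizers. They are ridge-regression fits, so their norms are at most $\|\mathbf x\|_2$.

For $|u-t|\le m-p$, the coordinate $y_u$ is unconstrained in both problems. Subtracting the stationarity equations shows that $\mathbf d=\mathbf y-\mathbf y'$ satisfies

$$d_u=-(\sigma^2/\tau^2)(\mathbf A^T\mathbf A\mathbf d)_u.$$

The right side involves only indices within $p$ of $u$. Iterating $k$ times gives, for $|u-t|\le p$,

$$|d_u|\le2\|\mathbf x\|_2(2^p\sigma/\tau)^{2k}\le\sigma.$$

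Exchange the parts of $\mathbf y$ and $\mathbf y'$ before $t$. The new vectors are feasible for $V_t$ and $\bar V_t$, and their total misfit is unchanged. Only the $p$ rows of $\mathbf A$ that cross the cut affect the total penalty. By the parallelogram identity, it grows by at most $p4^p\sigma^2/(2\tau^2)\le p$.

For the determinants, delete the entries of each matrix $\mathbf M$ that couple indices below $t$ to indices at least $t$. This change has rank at most $2p$ and keeps the spectrum in the interval above. By interlacing, it changes each determinant by a factor at most $\Gamma^C$. After the deletion, the two pairs of matrices have the same product of determinants. This proves (14).

Set $(V_0,\bar V_0)=(S,S')$ and $(V_{P+2},\bar V_{P+2})=(S',S)$. Join $V_0,\dots,V_{P+2}$ in order, making all insertions before any deletions between consecutive sets. Every state $V$ on this path contains some $V_t$ and differs from it only within distance $m+1$ of $t$. By (13) and (14),

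$$\pi(S)\pi(S')\le\Gamma^{Ck}\pi(V)\pi(\bar V_t).$$

The triple $(V,\bar V_t,t)$ determines $(S,S')$ up to $4^{2m+3}$ choices. So the paths through $V$ have total weight at most $\Gamma^{Ck}\pi(V)$.

A Gibbs edge between $V$ and $V'$ has stationary flow at least $\min\{\pi(V),\pi(V')\}/(2P)$. The canonical path theorem [24] bounds the inverse spectral gap by the maximal path length times the largest ratio of path weight to edge flow. The inverse gap is therefore at most $\Gamma^{Ck}$.

A positive semidefinite reversible chain is within $\epsilon$ of stationarity after $\mathrm{gap}^{-1}\log(1/(\epsilon\min\pi))$ steps [24]. Since $0\le U\le\Gamma^2$, we have $\log(1/\min\pi)\le\Gamma^C$, and the theorem follows. ∎

*Proof of Proposition 5.1:* Take $\mathbf x=(1,0,-\sqrt{3/2},0)$. The least squared residual is 1 for the onset cells $\{1,2\}$ and $\{3,4\}$, and at least $5/4$ for every other choice. By Laplace's method, both optimal choices have posterior mass bounded below as $\sigma\to0$. All other choices together have mass $O(\sigma^{-2}e^{-1/(8\sigma^2)})$.

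Start from the posterior conditioned on $\{1,2\}$. The law of the chain remains bounded by a constant times the posterior. To reach $\{3,4\}$, the chain must visit one of the other choices. A union bound over time completes the proof. ∎

## Appendix B: Walls for Rise–Decay Atoms

*Proof of Lemma 4.1:* Put $\beta=1/T_d$, $\beta_0=1/(2P)$ and $m=\lceil C\log R\rceil$. We approximate every tail by an exponential times a piecewise polynomial, and then synthesize the pieces from atoms.

Both functions (1) are holomorphic and bounded by 2 on the sector $|\arg w|<\pi/4$, for all $T_r,T_d>0$. For the second, this follows from $|w^2+T_r^2|\ge|w|^2$ on the sector.

On the samples $u=t+v\ge t$, an atom from a cell at most $t$ equals $g(v+d)$ for some $d>0$. Split the range of $v$ into $\{0\}$ and the intervals $[2^{j-1},2^j)$ with midpoints $c_j$. The function $e^{\beta_0v}g(v+d)$ is holomorphic and bounded by an absolute constant on the disk $|v-c_j|\le2c_j/3$. The interval lies within half that radius, so the Taylor polynomial of degree $m-1$ has error $O(2^{-m})$ on it.

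Consequently the tail is within $R^{-7}/3$ of a linear combination of the sequences

$$E_{t',k}(u)=(u-t')^ke^{-\beta_0(u-t')}\mathbf 1\{u\ge t'\},$$

where $k<m$, $t'\in\{t,t+1,t+2,t+4,\dots\}$ and $t'\le P$. The absolute coefficients sum to at most $R^{Cm}$.

Now fix $T_r=1$. For the two shapes, respectively,

$$(-\partial_\beta)^{k+4}g=w^{k+4}e^{-\beta w},\qquad(-\partial_\beta)^k(\partial_\beta^2+1)^2g=w^{k+4}e^{-\beta w}.$$

Use the five onsets $t'-i/6$, $i=1,\dots,5$, which lie in cell $t'$. With $v=u-t'$, they give $w=v+i/6$. A fourth finite difference provides absolute constants $\gamma_i$ with $\sum_i\gamma_i(v+i/6)^4=1$. Multiply this identity by $v^k$, and expand $v^k$ in powers of $v+i/6$ in the $i$th term. This expresses $E_{t',k}$ exactly through $\beta$-derivatives at $\beta_0$, of order at most $m+3$, of these five atoms. The absolute coefficients sum to at most $C^m$.

Replace each derivative of order $k$ by its forward difference quotient with step $\zeta$. Since $w\le P$, the error at every sample is at most $k\zeta P^{k+1}$. Taking $\zeta=R^{-C'm}$ with $C'$ large makes the total additional error at most $R^{-7}/3$.

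We have now used $r\le Cm\log R\le C\log^2R$ atoms, which do not depend on the tail being approximated. They lie in cells at least $t$ and have $T_d\in[P,2P]$. Their coefficients are at most

$$\kappa_0=R^{Cm}(2/\zeta)^{m+3}\le\exp(C\log^3R).$$

Finally, every sample of an atom is Lipschitz in $(t_0,T_r,T_d)$, with an absolute constant, when $T_r,T_d\ge1$. Take as $W_{t,i}$ a cube of side $R^{-7}/(Cr\kappa_0)$ that contains the $i$th parameter and lies within its cell and within $[0,P)\times[1,2P]^2$. Moving the parameters inside these cubes adds an error of at most $R^{-7}/3$. Each cube has $\lambda$-mass at least $\exp(-C\log^3R)$, which proves the lemma. ∎
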